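\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{definition}{\bf Definition}
\newtheorem{prop}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Na}{N_{\rm a}}
\newcommand{\kb}{\overline{\kappa}}

\begin{document}

\title{Gait Composition with Given Lyapunov Functions: Exact Dwell-Time Conditions and Smallest Worst-Case Trapping Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A planner that composes limit-cycle gaits drives a discrete-time switching system with multiple equilibria. Narkhede, Motahar, Veer and Poulakakis gave sufficient dwell-time conditions for its practical stability, based on one local Lyapunov function per gait. This paper determines exactly what such functions can guarantee. For continuous, radially unbounded Lyapunov functions without spurious local minima, we give a condition that is necessary and sufficient for practical stability of \emph{all} gait libraries that the functions certify, and we find the smallest trapping region common to these libraries. The earlier theorem follows, with a smaller trapping region. For quadratic functions with a common decay rate, an explicit switching schedule is the worst case. If, in addition, the initial set is the convex hull of the fixed points and the chatter bound is an integer of at least two, the critical average dwell time is rational whenever it is finite, except for a set of sizes of the certified regions of Hausdorff dimension zero. Finally, when the condition holds strictly for quadratic functions, the same signals remain safe for a full-order model with contracting transverse dynamics, under small disturbances and small initial transverse errors.
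\end{abstract}

\section{Introduction}

A walking robot can steer around obstacles by changing from one periodic gait to another. Every change starts a new transient, and transients that follow each other too closely can make the robot fall. A dwell-time constraint prevents this, and it allows the planner to ignore the dynamics otherwise. The constraint has a price, since each plan that it excludes without need is a maneuver lost. It is therefore useful to know how much switching the available stability information really permits.

\subsection{Central themes and relation to prior work}

Our starting point is Theorem~1 of Narkhede, Motahar, Veer and Poulakakis~\cite{NMVP}. There, each gait has a local Lyapunov function that decays at a rate $\lambda$, and the effect of a switch is summarized by a level $\omega$ and a ratio $\mu$. If the average dwell time is at least $\ln\mu/\ln(1/\lambda)$ and the chatter bound is $N_0$, the state remains in the union of the sublevel sets of level $\mu^{N_0}\omega$, provided that this union lies in the certified region of every gait.

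We use the same information, which we call a \emph{certificate}, and obtain three results.
\begin{enumerate}
\item Theorem~\ref{thm:main} gives a condition for practical stability that contains~\cite[Theorem~1]{NMVP}. Suppose that the Lyapunov functions are continuous, radially unbounded and free of spurious local minima, and that the initial set is not a single point. Then the condition is necessary, and the trapping region is the smallest possible, in the worst case over the libraries that share the certificate. Under an exchange inequality, which quadratic functions with a common rate always satisfy, the theorem also identifies the worst switching times.
\item Theorem~\ref{thm:quad} treats quadratic functions with a common rate and initial states in the convex hull of the fixed points. It gives two-sided error bounds for computing the trapping region. For integer chatter bounds of at least two, it shows that a finite critical average dwell time is rational, apart from an exceptional set of data.
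\item Theorem~\ref{thm:full} carries the guarantee for quadratic functions from a reduced-order model to a slightly perturbed full-order model, a task left for future work in~\cite{NMVP}. It assumes that the condition holds strictly and that the transverse dynamics contract. The dwell time is unchanged.
\end{enumerate}
In one example below, \cite[Theorem~1]{NMVP} certifies no dwell time at all, while the exact condition is $\Na>3/2$. In another, a trapping level of at least $8^{N_0}$ is replaced by one below $8^{N_0/2}$.

\subsection{Related work}

\subsubsection{Switching among distinct equilibria}
Average dwell time is due to Hespanha and Morse~\cite{HM}. The constants $\omega$ and $\mu$ go back to Alpcan and Ba\c{s}ar~\cite{AB}, and were brought to gait composition in~\cite{MVP}. Veer and Poulakakis~\cite{VP20,VP19} treat average dwell time with disturbances, again with trapping level $\mu^{N_0}\omega$ in the undisturbed discrete-time case. Unstable subsystems are admitted in~\cite{YJT}. For fixed dwell time, sets are propagated from one transition to the next in~\cite{BCM,MP}, and the sufficiency part of Theorem~\ref{thm:main} rests on this familiar idea. To our knowledge, none of these works determines the switching classes that a local certificate makes safe, or the smallest region that it guarantees.

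\subsubsection{Exact and converse results}
When the subsystems are known, one can search for better certificates~\cite{PAHA}, or describe minimal invariant sets of affine systems under arbitrary switching~\cite{DEJ}. For a common equilibrium, converse theorems under average dwell time appear in~\cite{DT}. Our question is complementary, since the certificate is fixed and the maps are unknown. A sharpness result in this spirit, for tracking continuously moving equilibria, is~\cite[Proposition~4.11]{Saoud}.

\subsubsection{Ideas used in the proofs}
Nonlinear comparisons between Lyapunov functions are used in~\cite{LTL}. Kundu, Chatterjee and Liberzon~\cite[Remark~3.5]{KCL} bound a sum of exponentials by placing the switches as late as possible. We show that this placement, adapted to integer times, is exactly extremal for compositions of nonlinear, mode-dependent gains. We also use the timer description of average dwell time~\cite{CTG}, cycle means as in~\cite{Kar}, and a classical argument for concave monotone operators~\cite{Kra}. Our rationality statement parallels the results of Laurent and Nogueira on contracted rotations~\cite{LN}.

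\subsubsection*{Notation}
The index set $\mathcal P$ is finite and has at least two elements. Inequalities and suprema of vectors indexed by $\mathcal P$ are componentwise. We write $[a]^+=\max\{a,0\}$, and an empty composition is the identity.

\section{Overview: Planning with Certificates}
\label{sec:overview}

This section recalls the setting of~\cite{NMVP} and explains where its estimates lose information.

\subsection{Problem formulation: Switching among gaits}

A gait library is a family of stride maps $P_p:\R^n\to\R^n$ with fixed points $x_p^*$, $p\in\mathcal P$. A plan is a signal $\sigma:\mathbb Z_+\to\mathcal P$, and its execution obeys
\begin{equation}\label{eq:sys}
x_{k+1}=P_{\sigma(k)}(x_k).
\end{equation}
In~\cite{NMVP}, each gait has a Lyapunov function $V_p$, with sublevel sets $\M_p(s)=\{x\mid V_p(x)\le s\}$. The inequality $V_p\circ P_p\le\lambda V_p$ is certified on one compact sublevel set, and $\mathcal N$ is the intersection of the interiors of these sets. For a chosen $\kappa>0$, let $\omega$ be the largest value that any $V_q$ takes on $\bigcup_p\M_p(\kappa)$. Let $\mu\ge1$ be the supremum of the ratios $V_q/V_p$ over the points of $\mathcal N$ outside the interior of $\M_p(\kappa)$.

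Theorem~1 of~\cite{NMVP} concerns initial states in $\bigcap_p\M_p(\omega)$ and signals with dwell time, or average dwell time, at least $\ln\mu/\ln(1/\lambda)$. It confines the state to
\begin{equation}\label{eq:old}
\bigcup_p\M_p(\omega)\qquad\text{or}\qquad\bigcup_p\M_p(\mu^{N_0}\omega),
\end{equation}
respectively, if the set in question is contained in $\mathcal N$.

\subsection{Challenges and contributions}

\subsubsection{The cost of a switch}
The relative cost of a switch depends on the two gaits and on the current level, whereas~\eqref{eq:old} charges the largest ratio every time. Retaining this dependence leads to a nonlinear recursion, which must be maximized over infinitely many signals. An exchange argument reduces the maximization to one sequence of switching times.

\subsubsection{Attaining the estimates}
A chain of inequalities may be sharp at each stride without being sharp as a whole, because a gait must use the same map whenever it is engaged. We construct smooth, time-invariant maps that follow the entire chain as closely as desired.

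\section{Practically Stable Gait Composition: Exact Conditions}
\label{sec:main}

\subsection{Preliminaries and definitions}

\begin{definition}\label{def:cert}
A \emph{certificate} assigns to each $p\in\mathcal P$ a point $x_p^*$, a rate $\lambda_p\in(0,1)$, a level $\kb_p>0$, and a function $V_p:\R^n\to[0,\infty]$ that vanishes exactly at $x_p^*$, with $\M_p(s)$ compact for $s\le\kb_p$. A library is \emph{compatible} with it if, for all $p$,
\begin{equation}\label{eq:decay}
V_p(P_p(x))\le\lambda_pV_p(x)\quad\text{for all }x\in\M_p(\kb_p).
\end{equation}
The certificate is \emph{regular} if each $V_p$ is finite, continuous and radially unbounded, and has no local minimizer other than $x_p^*$. It is \emph{quadratic} if the $x_p^*$ are distinct and $V_p(x)=|x-x_p^*|_p^2$, where $|v|_p^2=v^{\sf T}S_pv$ with $S_p$ positive definite.
\end{definition}

The value $\infty$ accommodates functions that are defined only locally. Quadratic certificates, which are the ones computed in~\cite{NMVP}, are regular.

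\begin{definition}\label{def:class}
Let $k_1<k_2<\cdots$ be the times at which $\sigma(k)\ne\sigma(k-1)$, and let $k_0=0$. For real $N_0\ge1$ and $\Na\ge1$, the class $\C[N_0,\Na]$ consists of the signals with
\begin{equation*}
j-i+1\le N_0+\frac{k_j-k_i}{\Na}\quad\text{for all }0\le i<j.
\end{equation*}
With $c=(N_0-1)\Na$, this constraint reads
\begin{equation}\label{eq:class}
k_j-k_i\ge(j-i)\Na-c.
\end{equation}
\end{definition}

Fixed dwell time $N_{\rm d}$ corresponds to $\C[1,N_{\rm d}]$, and $\Na=1$ permits arbitrary switching.\footnote{The initial time counts as a switching time, as it does in the proof of~\cite[Theorem~1(i)]{NMVP}. We read the average dwell-time constraint of~\cite{NMVP} as in~\cite{VP20}: each interval $[l,k)$ contains at most $N_0+(k-l)/\Na$ switches. Applying this to $[k_i+1,k_j+1)$ shows that such signals belong to $\C[N_0+1,\Na]$. Our comparisons with~\cite{NMVP} use this larger class.}

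\begin{definition}[cf.~\cite{NMVP}]
Let $\Omega_0\subset\Omega$ be compact. System~\eqref{eq:sys} is \emph{practically stable} on a class of signals with respect to $\Omega_0$ and $\Omega$ if, under every signal of the class, each solution that starts in $\Omega_0$ remains in $\Omega$.
\end{definition}

\subsection{Stable switching: Level constructions and exact bounds}

A family of \emph{gains} consists of nondecreasing functions $\phi_{pq}:\R_+\to\R_+$, $p\ne q$, such that
\begin{equation}\label{eq:gain}
V_q(x)\le\phi_{pq}(V_p(x))\quad\text{for all }x\in\M_p(\kb_p).
\end{equation}
A regular certificate has the \emph{exact gains}
\begin{equation}\label{eq:exact}
\phi_{pq}(s)=\max_{x\in\M_p(s)}V_q(x).
\end{equation}

Fix a nonempty compact set $\Omega_0$ for which every $u_p^0=\sup_{\Omega_0}V_p$ is finite. The \emph{levels} of a signal are defined by $\ell_0=u^0_{\sigma(0)}$ and, with $p=\sigma(k)$ and $q=\sigma(k+1)$,
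\begin{equation}\label{eq:level}
\ell_{k+1}=\begin{cases}\lambda_p\ell_k,&q=p,\\ \phi_{pq}(\lambda_p\ell_k),&q\ne p.\end{cases}
\end{equation}
Let $\omega_p^*\in[0,\infty]$ be the supremum of $\ell_k$ over all $\sigma\in\C[N_0,\Na]$ and all $k$ with $\sigma(k)=p$, and put
\begin{equation}\label{eq:Omega}
\Omega^*=\Omega_0\cup\bigcup_p\M_p(\lambda_p\omega_p^*).
\end{equation}

To evaluate $\omega^*$, consider the earliest switching times that the class permits. Let $t_0=0$, and let $t_j$ be the least integer greater than $t_{j-1}$ with $t_j-t_i\ge(j-i)\Na-c$ for all $i<j$. Appendix~\ref{app:main} shows that
\begin{equation}\label{eq:t}
t_j=\begin{cases}j\lceil\Na\rceil,&N_0=1,\\ \max\{j,\lceil j\Na-c\rceil\},&c\ge1.\end{cases}
\end{equation}
With $\tau_i=t_i-t_{i-1}$, define monotone maps $F_i$ on $\R_+^{\mathcal P}$ and vectors $u^j$ by
\begin{equation}\label{eq:F}
\begin{aligned}
F_i(s)_q&=\max_{p\ne q}\phi_{pq}(\lambda_p^{\tau_i}s_p),\\
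u^j&=F_1\circ F_2\circ\cdots\circ F_j(u^0).
\end{aligned}
\end{equation}
The map $F_j$ acts first, so~\eqref{eq:F} describes the earliest schedule \emph{run backwards}. When $c\ge1$, this signal switches at the average rate and ends with the longest burst allowed. Finally, the gains satisfy the \emph{exchange inequality} if
\begin{equation}\label{eq:exchange}
\phi_{pq}(\lambda_ps)\ge\lambda_q\phi_{pq}(s)\quad\text{for all }s\ge0,\ p\ne q.
\end{equation}
By Lemma~\ref{lem:quad} below, this holds for the exact gains of every quadratic certificate with a common rate.

The main result can now be stated.

\begin{theorem}\label{thm:main}
Consider a certificate, a family of gains, a set $\Omega_0$ as above, and a class $\C[N_0,\Na]$.
\begin{enumerate}[(i)]
\item Suppose that
\begin{equation}\label{eq:cond}
\omega_p^*\le\kb_p\quad\text{for all }p\in\mathcal P.
\end{equation}
Then, for every compatible library, \eqref{eq:sys} is practically stable on $\C[N_0,\Na]$ with respect to $\Omega_0$ and $\Omega^*$.
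\item Let the certificate be regular, let the gains be exact, and let $\Omega_0$ contain more than one point. If~\eqref{eq:cond} fails, some compatible library of $C^\infty$ maps has an unbounded solution from $\Omega_0$ under a signal in $\C[N_0,\Na]$. If~\eqref{eq:cond} holds, $\Omega^*$ is the smallest closed set that contains all solutions from $\Omega_0$, for all signals in $\C[N_0,\Na]$ and all compatible $C^\infty$ libraries.
\item If the exchange inequality holds, or if $N_0=1$, then
\begin{equation}\label{eq:formula}
\omega^*=\sup_{j\ge0}\,F_1\circ\cdots\circ F_j(u^0).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Condition~\eqref{eq:cond} asks that the state lie in the certified region of the gait about to be used, and no inclusion in $\mathcal N$ is needed. By part~(ii), no argument that uses only a regular certificate can approve a class that~\eqref{eq:cond} rejects, or produce a smaller trapping region. The theorem of~\cite{NMVP} corresponds to the particular gains $\max\{\omega,\mu s\}$.

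\begin{corollary}\label{cor:old}
Under the hypotheses of~\cite[Theorem~1]{NMVP}, with $\Omega_0=\bigcap_p\M_p(\omega)$, the trapping regions~\eqref{eq:old} can be replaced by their subsets
\[
\Omega_0\cup\bigcup_p\M_p(\lambda\omega)\quad\text{and}\quad\Omega_0\cup\bigcup_p\M_p(\lambda\mu^{N_0}\omega).
\]
\end{corollary}

\section{Computable Trapping Regions}
\label{sec:compute}

\subsection{Arbitrary rates and gains}

The exchange inequality can fail, for instance when the rates $\lambda_p$ differ widely. The vector $\omega^*$ is then obtained by dynamic programming over the unused switching allowance.

\begin{prop}\label{prop:dp}
For $w\in[0,c]$, let $Y_q^0(w)=u_q^0$, and let $Y_q^{j+1}(w)$ be the larger of $u_q^0$ and
\[
\max_{p\ne q}\max_\tau\ \phi_{pq}\big(\lambda_p^\tau\,Y_p^j([w+\Na-\tau]^+)\big),
\]
where $\tau$ ranges over the integers with $\max\{1,w+\Na-c\}\le\tau\le\lceil w+\Na\rceil$. Then $\omega_q^*=\sup_jY_q^j(0)$ for any family of gains. If $N_0$ and $\Na$ are rational, only finitely many values of $w$ are involved.
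\end{prop}

\subsection{Quadratic certificates with a common rate}

For a quadratic certificate, \eqref{eq:exact} maximizes a quadratic function over an ellipsoid, which reduces by duality to a scalar convex problem~\cite[Appendix~B.1]{BV}. Put
\[
b_{pq}=V_q(x_p^*),\qquad\mu_{pq}=\max_{v\ne0}\frac{|v|_q^2}{|v|_p^2},\qquad\beta=\min_{p\ne q}\frac{b_{pq}}{\kb_q}.
\]
Let $\mu_*$ be the largest geometric mean of the $\mu_{pq}$ along a cycle of at least two distinct gaits.

\begin{theorem}\label{thm:quad}
Consider a quadratic certificate with $\lambda_p=\lambda$ for all $p$ and with its exact gains. Let $\Omega_0$ be the convex hull of the fixed points.
\begin{enumerate}[(i)]
\item The vectors $u^j$ are nondecreasing and tend to $\omega^*$. Suppose that $u^0\le\kb$, and let $\theta_m=1-(1-\beta)^m$ for $m\ge1$. If $u^m\le\theta_m\kb$, or if~\eqref{eq:cond} holds, then
\begin{equation}\label{eq:enclosure}
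u^m\le\omega^*\le u^m/\theta_m.
\end{equation}
In particular, $u^m\le\theta_m\kb$ implies~\eqref{eq:cond}.
\item If $c\ge1$, then $\omega^*$ is finite if and only if
\[
\Na>\ln\mu_*/\ln(1/\lambda).
\]
\item Let $N_0\ge2$ be an integer. There is a set $E\subset(0,\infty)$ of Hausdorff dimension zero such that, for every positive $\xi\notin E$, the set $\{\Na\ge1\mid\omega^*\le\xi\kb\}$ is empty, or is $[1,\infty)$, or is $(N^*,\infty)$ with $N^*$ rational.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:quad}. Part~(i) gives a test: increase $m$ until $u^m\le\theta_m\kb$ or $u^m\not\le\kb$. The test stops unless $\max_p\omega_p^*/\kb_p=1$. Under~\eqref{eq:cond}, the choice $m=\lceil\beta^{-1}\ln(1/\epsilon)\rceil$ gives relative error at most $\epsilon$. Computing this $u^m$ takes fewer than $m|\mathcal P|^2$ gain evaluations, whatever the values of $N_0$ and $\Na$. Part~(ii) describes what can be achieved with arbitrarily large certified regions, and part~(iii) describes the threshold for regions of a given size.

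\subsection{Example: Comparison with the earlier bounds}

Both comparisons use two gaits and $\lambda=1/4$, and $\Omega_0$ is the segment between the fixed points.

\subsubsection{Small certified regions}
Let $V_p(x)=\|x-x_p^*\|^2$, $\|x_1^*-x_2^*\|=1$ and $\kb_p=1.9^2$. For every $\kappa$, the ball $\M_1(\omega)$ has radius greater than $1$, so it is not contained in $\M_2(\kb_2)$. Hence~\cite[Theorem~1]{NMVP} does not apply, however slowly the planner switches.

The exact gains are $(1+\sqrt s)^2$, and~\eqref{eq:formula} gives
\[
\sqrt{\omega_p^*}=\sum_{j\ge0}2^{-t_j}.
\]
Take $N_0=2$. At $\Na=3/2$, the times $t_j$ are $0,1,2,3,5,6,8,9,\dots$, and the sum is $27/14>1.9$. For $\Na>3/2$, they are at least $0,1,2,4,5,7,8,10,\dots$, and the sum is at most $13/7<1.9$. Thus $\C[2,\Na]$ is safe for all compatible libraries if and only if $\Na>3/2$.

\subsubsection{Large chatter bounds}
For $v\in\R^3$, let
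\[
V_1=8v_1^2+v_2^2+v_3^2,\qquad V_2=v_1^2+8v_2^2+(v_3-1)^2.
\]
Take $\Na=3$ and an even chatter bound $N_0$ in the sense of~\cite{NMVP}. Whenever~\cite[Theorem~1]{NMVP} applies, the point $(0,\sqrt\kappa,0)$ shows that $\mu\ge8$ and $\omega\ge1$. Its trapping level is therefore at least $8^{N_0}$.

On the other hand, $V_2-8V_1\le1-2v_3-7v_3^2\le8/7$, so by symmetry both exact gains are at most $8s+8/7$. For $\C[N_0+1,3]$ and $J=3N_0/2$, we have $t_j=j$ for $j\le J$ and $t_{J+i}=J+3i$. Hence
\[
\omega_p^*\le\frac87\sum_{j\ge0}8^j4^{-t_j}<\frac87\cdot\frac{15}{7}\,2^J<\frac52\,8^{N_0/2}.
\]
Certified levels of $\frac52\,8^{N_0/2}$ suffice, and the trapping level $\lambda\omega_p^*$ is below $8^{N_0/2}$.

\section{Full-Order Walking under Disturbances}
\label{sec:full}

The certificates of~\cite{NMVP} are computed on the zero dynamics surface, which a disturbed robot leaves. Let $z\in\R^n$ be the coordinates on this surface, $\eta$ the transverse coordinates, and $d_k$ the disturbance during stride $k$, taken in any normed space. The full-order system is
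\begin{equation}\label{eq:full}
\begin{aligned}
z_{k+1}&=Z_{\sigma(k)}(z_k,\eta_k,d_k),\\
\eta_{k+1}&=T_{\sigma(k)}(z_k,\eta_k,d_k).
\end{aligned}
\end{equation}
Suppose that the reduced maps $P_p$ are compatible with a quadratic certificate. Suppose also that there are $\gamma\in[0,1)$, $L\ge1$ and $r_0>0$ such that
\begin{equation}\label{eq:transverse}
\begin{aligned}
|Z_p(z,\eta,d)-P_p(z)|_p&\le L(\|\eta\|+\|d\|),\\
\|T_p(z,\eta,d)\|&\le\gamma\|\eta\|+L\|d\|
\end{aligned}
\end{equation}
for $z\in\M_p(\kb_p)$ and $\|\eta\|,\|d\|\le r_0$. The second inequality says that each stride contracts the output errors, which is the purpose of controllers such as those of~\cite{AGGS}.

\begin{theorem}\label{thm:full}
In this setting, compute $\omega^*$ with the exact gains and assume that $\omega_p^*<\kb_p$ for all $p$. Let $\lambda$, $\bar\mu$ and $\bar\omega$ be the maxima of the $\lambda_p$, $\mu_{pq}$ and $\omega_p^*$, and let $b=\min_{p\ne q}b_{pq}$. Put
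\[
e=\frac{2Lr}{1-\sqrt\lambda},\qquad\alpha=\frac{2e\sqrt{\bar\mu\bar\omega}}{b},
\]
where $r\in(0,r_0]$ is so small that $(1+\alpha)\sqrt{\omega_p^*}+e\le\sqrt{\kb_p}$ for all $p$. Let $\sigma\in\C[N_0,\Na]$, $z_0\in\Omega_0$, $\|\eta_0\|\le r$ and $\sup_k\|d_k\|\le(1-\gamma)r/L$. Then, for every $k\ge0$ and $p=\sigma(k)$,
\[
\|\eta_{k+1}\|\le r,\qquad|z_{k+1}-x_p^*|_p\le(1+\alpha)\sqrt{\lambda_p\omega_p^*}+e.
\]
\end{theorem}

The proof is in Appendix~\ref{app:full}. The radii of the ellipsoids in $\Omega^*$ grow by an explicit amount proportional to $r$, and the class of signals is unchanged even when $\gamma$ is close to $1$. By comparison, the robustness results of~\cite{VP20,VP19} use the average dwell time $\ln\mu/\ln(\epsilon/\lambda)$ with $\lambda<\epsilon<1$. According to~\cite{NMVP}, a preliminary result on the full-order problem appears in~\cite[Section~6.1.4]{Veer}.

\section{Conclusion}

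For a regular certificate, this paper characterized the dwell-time classes that are safe for every compatible gait library, and found the smallest trapping region common to those libraries. For quadratic certificates with a common rate, the worst switching times are explicit.

Exactness is relative to the certificate. A particular library may tolerate faster switching, but proving so requires more information about its maps. Theorem~\ref{thm:full} is only a sufficient condition, and its hypothesis~\eqref{eq:transverse} must be checked for the robot at hand. We have not checked it for the biped of~\cite{NMVP}.

\appendices

\section{Theorem~\ref{thm:main}: Discussion, Proof and Application}
\label{app:main}

\subsection{Discussion: Why late switches are worst}

Suppose that a signal has one spare stride next to a switch from $p$ to $q$. Spending it before the switch gives the level $\phi_{pq}(\lambda_ps)$, and spending it afterwards gives $\lambda_q\phi_{pq}(s)$. Only in the second case does the stride also reduce the error caused by the jump of the fixed point. Inequality~\eqref{eq:exchange} says that the first choice is the more dangerous. The proof of part~(iii) uses it to move every spare stride to the start of the signal, where it can be deleted.

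\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection{Proof of Theorem~\ref{thm:main}(i)}
We show by induction that $V_{\sigma(k)}(x_k)\le\ell_k$. This is true for $k=0$. If it holds at $k$ and $p=\sigma(k)$, then $V_p(x_k)\le\omega_p^*\le\kb_p$, and~\eqref{eq:decay} gives $V_p(x_{k+1})\le\lambda_p\ell_k$. Thus $x_{k+1}\in\M_p(\lambda_p\omega_p^*)$, which lies in both $\Omega^*$ and $\M_p(\kb_p)$. The bound at $k+1$ is immediate if there is no switch, and follows from~\eqref{eq:gain} otherwise. The set $\Omega^*$ is compact by Definition~\ref{def:cert}. \hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:main}(ii)}
For $s>0$, let $U_p(s)=\{x\mid V_p(x)<s\}$, a bounded open set. It is connected. Indeed, $V_p=s$ on the boundary of any component, so the minimum of $V_p$ over the closure of that component is attained inside it. The minimizer is then a local minimizer and must be $x_p^*$. Moreover, the closure of $U_p(s)$ is $\M_p(s)$, because no point with $V_p=s$ is a local minimizer.

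Given a signal, write $O_k=U_{\sigma(k)}(\lambda_{\sigma(k)}\ell_k)$. Since $\Omega_0$ has more than one point, $\ell_0>0$. By induction, using~\eqref{eq:exact}, \eqref{eq:level} and the closure property, every $O_k$ is nonempty and
\begin{equation}\label{eq:sup}
\sup_{O_k}V_{\sigma(k+1)}=\ell_{k+1}>0.
\end{equation}

\begin{lemma}\label{lem:real}
For every signal $\sigma$, every $K\ge1$ and every $y\in O_{K-1}$, some compatible $C^\infty$ library has a solution with $x_0\in\Omega_0$ and $x_K=y$.
\end{lemma}

\begin{proof}
Choose $x_0\in\Omega_0$ with $V_{\sigma(0)}(x_0)=\ell_0$, and put $x_K=y$. For $k=K-1,\dots,1$, given $x_{k+1}\in O_k$, choose $x_k\in O_{k-1}$ with
\begin{equation}\label{eq:strict}
V_{\sigma(k)}(x_{k+1})<\lambda_{\sigma(k)}V_{\sigma(k)}(x_k).
\end{equation}
By~\eqref{eq:sup}, the possible choices form a nonempty open set, so $x_0,\dots,x_{K-1}$ can be taken distinct. Since $x_1\in O_0$, \eqref{eq:strict} also holds for $k=0$.

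For $0\le k<K$, let $a_k$ lie strictly between the two sides of~\eqref{eq:strict}. Take disjoint closed balls $B_k$ centered at $x_k$, on which $\lambda_{\sigma(k)}V_{\sigma(k)}>a_k$. Take $C^\infty$ functions $\chi_k:\R^n\to[0,1]$ supported in the interior of $B_k$, with $\chi_k(x_k)=1$. As $U_{\sigma(k)}(a_k)$ is open and connected, it contains a $C^\infty$ path $\psi_k$ with $\psi_k(0)=x_{\sigma(k)}^*$ and $\psi_k(1)=x_{k+1}$. Define
\[
P_p(x)=\begin{cases}\psi_k(\chi_k(x)),&x\in B_k\text{ and }\sigma(k)=p,\\ x_p^*,&\text{otherwise}.\end{cases}
\]
These maps are $C^\infty$. In the first case $V_p(P_p(x))<a_k<\lambda_pV_p(x)$, and in the second $V_p(P_p(x))=0$. The library is therefore compatible, and $P_{\sigma(k)}(x_k)=x_{k+1}$ for $k<K$.
\end{proof}

\emph{Case (a): \eqref{eq:cond} holds.} Let $y\in U_p(\lambda_p\omega_p^*)$. By the definition of $\omega_p^*$, some signal of the class has $\sigma(k)=p$ and $y\in O_k$ for some $k$. By Lemma~\ref{lem:real}, a compatible smooth library reaches $y$. A closed set that contains all solutions thus contains $\Omega_0$ and the closure $\M_p(\lambda_p\omega_p^*)$ of each $U_p(\lambda_p\omega_p^*)$. Together with part~(i), this proves minimality.

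\emph{Case (b): \eqref{eq:cond} fails.} Some signal of the class has $\ell_K>\kb_{\sigma(K)}$ for some $K$. Then a compatible smooth library has a solution from $\Omega_0$ with $V_{\sigma(K)}(x_K)>\kb_{\sigma(K)}$. For $K\ge1$ this follows from~\eqref{eq:sup} and Lemma~\ref{lem:real}. For $K=0$, take $P_p\equiv x_p^*$ and a maximizer $x_0$ of $V_{\sigma(0)}$ on $\Omega_0$.

Redefine $K$ as the first time at which this solution satisfies $V_{\sigma(K)}(x_K)>\kb_{\sigma(K)}$, and let $q=\sigma(K)$. Hold $\sigma$ at $q$ from then on, which keeps it in the class. Choose distinct points $y_0=x_K,y_1,y_2,\dots$ outside $\M_q(\kb_q)$ that tend to infinity. Surround them by disjoint closed balls of radius at most $1$ that miss $\M_q(\kb_q)$, with bump functions $\chi_i$ as above. On the $i$th ball, replace $P_q$ by $(1-\chi_i)P_q+\chi_iy_{i+1}$. The balls form a locally finite family, so the new map is $C^\infty$. It agrees with the old one near $\M_q(\kb_q)$, so the library remains compatible and $x_0,\dots,x_K$ are unchanged. Now $x_{K+i}=y_i$, and the solution is unbounded. \hfill$\square$

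\subsubsection{Proof of Theorem~\ref{thm:main}(iii)}
Call a strictly increasing sequence of integers \emph{admissible} if it starts at $0$ and satisfies~\eqref{eq:class}. The sequence $(t_i)$ is admissible. Every admissible sequence $(g_i)$ satisfies $g_i\ge t_i$, by induction: if this holds below $i$, then $g_i>t_{i-1}$ and $g_i\ge t_l+(i-l)\Na-c$ for all $l<i$. Since~\eqref{eq:class} only constrains sums of consecutive gaps, admissibility is preserved when we keep a block of consecutive gaps or reverse their order.

We first verify~\eqref{eq:t}. For $N_0=1$, admissibility means that every gap is at least $\lceil\Na\rceil$. For $c\ge1$, let $\tilde t_j=\max\{j,\lceil j\Na-c\rceil\}$, so that $\tilde t_j\le t_j$. This sequence starts at $0$, is strictly increasing, and satisfies
\begin{equation}\label{eq:tbounds}
j\Na-c\le\tilde t_j\le j\Na.
\end{equation}
It is therefore admissible, and $t_j=\tilde t_j$.

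\begin{lemma}\label{lem:extremal}
Assume~\eqref{eq:exchange} or $N_0=1$. Then $u_q^j$ is the largest value of $\ell_{k_j}$ over the signals in $\C[N_0,\Na]$ that have at least $j$ switches and satisfy $\sigma(k_j)=q$. Moreover,
\begin{equation}\label{eq:tail}
F_{i+1}\circ\cdots\circ F_j(u^0)\le u^{j-i}\quad\text{for }0\le i\le j.
\end{equation}
\end{lemma}

\begin{proof}
Let $y^i$ denote the left side of~\eqref{eq:tail}. Fix such a signal, and count backwards from its $j$th switch:
\[
g_i=k_j-k_{j-i},\qquad p_i=\sigma(k_{j-i}),\qquad a_i=\ell_{k_{j-i}}.
\]
The sequence $(g_i)$ is admissible, so $e_i=g_i-t_i$ is a nonnegative integer. Assume~\eqref{eq:exchange}. We claim that
\begin{equation}\label{eq:carry}
\lambda_{p_i}^{e_i}a_i\le y_{p_i}^i\quad\text{for }i=j,\dots,0.
\end{equation}
For $i=j$ this holds because $a_j=u_{p_j}^0$. Suppose that it holds for some $i\ge1$, and write $p=p_i$ and $q=p_{i-1}$. Apply~\eqref{eq:exchange} $e_{i-1}$ times, and use $g_i-g_{i-1}+e_{i-1}=\tau_i+e_i$, to get
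\begin{align*}
\lambda_q^{e_{i-1}}a_{i-1}&=\lambda_q^{e_{i-1}}\phi_{pq}(\lambda_p^{g_i-g_{i-1}}a_i)\\
&\le\phi_{pq}(\lambda_p^{\tau_i+e_i}a_i)\le\phi_{pq}(\lambda_p^{\tau_i}y_p^i)\le y_q^{i-1}.
\end{align*}
This proves~\eqref{eq:carry}. Since $e_0=0$, it gives $\ell_{k_j}\le u_{\sigma(k_j)}^j$. If $N_0=1$, then $g_i-g_{i-1}\ge\tau_i$ for each $i$, and the same bound follows from monotonicity alone.

Conversely, select maximizing indices in the composition that defines $y_q^i$. They specify a signal with successive gaps $\tau_j,\dots,\tau_{i+1}$, which enters $q$ at its $(j-i)$th switch with level exactly $y_q^i$. Held constant afterwards, this signal belongs to the class. Taking $i=0$ shows that $u_q^j$ is attained. For general $i$, the upper bound just proved gives~\eqref{eq:tail}.
\end{proof}

Levels do not increase between switches, so Lemma~\ref{lem:extremal} implies~\eqref{eq:formula}. \hfill$\square$

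\subsection{Application: Proof of Corollary~\ref{cor:old}}

Let $\nu=0$ for fixed dwell time and $\nu=N_0$ for average dwell time. Let $N$ be the larger of $1$ and the given dwell time. The signals in question belong to $\C[\nu+1,N]$, and $\mu\lambda^N\le1$.

Use the certificate with common rate $\lambda$ and levels $\kb_p=\mu^\nu\omega$. By hypothesis $\M_p(\kb_p)\subset\mathcal N$, so the library is compatible. The definitions of $\omega$ and $\mu$ show that $\phi_{pq}(s)=\max\{\omega,\mu s\}$ satisfies~\eqref{eq:gain}, and it clearly satisfies~\eqref{eq:exchange}. As $u_p^0\le\omega$, expanding~\eqref{eq:formula} gives
\[
\omega_p^*\le\omega\sup_{j\ge0}\mu^j\lambda^{t_j}\le\mu^\nu\omega,
\]
where the last step uses $t_j\ge[j-\nu]^+N$. Theorem~\ref{thm:main}(i) completes the proof. \hfill$\square$

\section{Proof of Proposition~\ref{prop:dp} and Theorem~\ref{thm:quad}}
\label{app:quad}

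\subsection{Proof of Proposition~\ref{prop:dp}}

Let $w_0=c$ and $w_i=\min\{c,w_{i-1}+k_i-k_{i-1}-\Na\}$. By induction,
\[
w_i=\min_{0\le l\le i}\{c+k_i-k_l-(i-l)\Na\},
\]
so~\eqref{eq:class} says that every $w_i$ is nonnegative. We claim that $Y_q^j(w)$ is the largest $\ell_{k_i}$ over all signals of the class and all $i\le j$ with $\sigma(k_i)=q$ and $w_i\ge w$.

The index $i=0$ contributes $u_q^0$. For $i\ge1$ and last gap $\tau$, the conditions $w_{i-1}\ge0$ and $w_i\ge w$ together mean that $w_{i-1}\ge[w+\Na-\tau]^+$. This requires $\tau\ge w+\Na-c$. Increasing $\tau$ beyond $\lceil w+\Na\rceil$ does not relax the requirement and cannot raise the level. The claim follows by induction on $j$, and $w=0$ gives the formula for $\omega_q^*$. If $N_0$ and $\Na$ are rational, all arguments reached from $w=0$ lie in $[0,c]$ and have a common denominator. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:quad}}

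\begin{lemma}\label{lem:quad}
The exact gains of a quadratic certificate satisfy, for $s,\rho,e\ge0$ and $\theta\in[0,1]$,
\begin{align}
\phi_{pq}(\theta s)&\ge\theta\phi_{pq}(s)+(1-\theta)b_{pq},\label{eq:Q1}\\
\phi_{pq}(s)&\ge\mu_{pq}s+b_{pq},\label{eq:Q2}\\
\sqrt{\phi_{pq}((\rho+e)^2)}&\le\sqrt{\phi_{pq}(\rho^2)}+e\sqrt{\mu_{pq}}.\label{eq:Q3}
\end{align}
In particular, \eqref{eq:exchange} holds if the rates are equal.
\end{lemma}

\begin{proof}
With $\Delta=x_p^*-x_q^*$,
\[
\phi_{pq}(s)=\max_{|v|_p^2\le s}\big(b_{pq}+2\Delta^{\sf T}S_qv+|v|_q^2\big).
\]
A maximizer $v$ has $\Delta^{\sf T}S_qv\ge0$, since otherwise $-v$ would be better. Testing $\sqrt\theta\,v$ and using $\sqrt\theta\ge\theta$ gives~\eqref{eq:Q1}. For~\eqref{eq:Q2}, test a vector with $|v|_p^2=s$ and $|v|_q^2=\mu_{pq}s$, with its sign chosen in the same way. For~\eqref{eq:Q3}, split a vector with $|v|_p\le\rho+e$ into two parts whose $|\cdot|_p$-norms are at most $\rho$ and $e$, and apply the triangle inequality for $|\cdot|_q$.
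\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:quad}(i)}
By convexity, $u_q^0=\max_{p\ne q}b_{pq}$. Hence $u^0=F_{j+1}(0)\le F_{j+1}(u^0)$, and so $u^j\le u^{j+1}$. The limit is $\omega^*$ by~\eqref{eq:formula}. Now assume $u^0\le\kb$. Since $u^0\ge\beta\kb$, we have $0<\beta\le1$. By~\eqref{eq:Q1},
\begin{equation}\label{eq:concave}
F_i(\theta s)\ge\theta F_i(s)+(1-\theta)\beta\kb.
\end{equation}

\emph{Claim: If $j>m$ and $u^{j-1}\le\kb$, then $\theta_mu^j\le u^m$.}

For $0\le i\le m$, let $y^i=F_{i+1}\circ\cdots\circ F_j(u^0)$ and $v^i=F_{i+1}\circ\cdots\circ F_m(u^0)$. By~\eqref{eq:tail}, $y^i\le\kb$ for $i\ge1$. We show that $v^i\ge\theta_{m-i+1}y^i$ for $i=m,\dots,1$. First, $v^m=u^0\ge\beta\kb\ge\theta_1y^m$. If $i\ge2$ and $v^i\ge\theta_ly^i$, then~\eqref{eq:concave} gives
\[
v^{i-1}\ge\theta_ly^{i-1}+(1-\theta_l)\beta\kb\ge\theta_{l+1}y^{i-1}.
\]
Finally, $u^m=F_1(v^1)\ge F_1(\theta_my^1)\ge\theta_mu^j$, which proves the claim.

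If~\eqref{eq:cond} holds, the claim applies to every $j>m$. If $u^m\le\theta_m\kb$, it gives $u^j\le u^m/\theta_m\le\kb$ by induction on $j$. Either way, \eqref{eq:enclosure} follows. \hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:quad}(ii)}
For indices $p_0,p_1,\dots$ with $p_i\ne p_{i-1}$, let $\pi_0=1$ and $\pi_i=\mu_{p_1p_0}\cdots\mu_{p_ip_{i-1}}$. Deleting cycles from a walk leaves fewer than $|\mathcal P|$ edges, so $\pi_i\le C\mu_*^i$ for a constant $C$. By~\eqref{eq:Q3} with $\rho=0$, for every $\epsilon>0$,
\[
\phi_{pq}(s)\le(1+\epsilon)\mu_{pq}s+B,\qquad B=(1+\epsilon^{-1})\max_{p\ne q}b_{pq}.
\]
Expanding~\eqref{eq:F} along maximizing indices and using~\eqref{eq:tbounds},
\[
u_q^j\le BC\lambda^{-c}\sum_{i=0}^j\big((1+\epsilon)\mu_*\lambda^{\Na}\big)^i.
\]
If $\mu_*\lambda^{\Na}<1$, this is bounded in $j$ for small $\epsilon$.

Conversely, let the indices run repeatedly around a cycle that attains $\mu_*$, against its direction, so that $\pi_i\ge C'\mu_*^i$ for some $C'>0$. With $b=\min_{p\ne q}b_{pq}$, inequalities~\eqref{eq:Q2} and~\eqref{eq:tbounds} give
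\[
u_{p_0}^j\ge b\sum_{i=0}^j\pi_i\lambda^{t_i}\ge bC'\sum_{i=0}^j(\mu_*\lambda^{\Na})^i.
\]
This diverges if $\mu_*\lambda^{\Na}\ge1$. \hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:quad}(iii)}
Regard all quantities as functions of $N=\Na\ge1$, and let
\[
h(N)=\max_p\omega_p^*/\kb_p,\qquad h_m(N)=\max_pu_p^m/\kb_p.
\]
The function $h$ is nonincreasing, because the class shrinks as $N$ grows. Since $c\ge1$, we have $t_j=\max\{j,\lceil(j+1-N_0)N\rceil\}$. This is a nondecreasing, left-continuous step function of $N$ that jumps only at rational points. The vector $u^m$ depends on $N$ only through $(t_1,\dots,t_m)$.

Let $E$ be the set of finite values of $h$. For positive integers $K$ and $J$, let $E_{K,J}$ be the set of values $h(N)\le K$ with $1\le N\le J$, and suppose that it is nonempty. On $[1,J]$, the sum $t_1+\cdots+t_m$ is a positive integer of size at most $m^2J$, and by monotonicity it determines its terms. Thus $h_m$ takes at most $m^2J$ values there. Part~(i), with $K\kb$ in place of $\kb$, gives
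\[
0\le h(N)-h_m(N)\le K(1-\beta/K)^m\quad\text{if }h(N)\le K.
\]
For every $m$, the set $E_{K,J}$ is therefore covered by $m^2J$ intervals of length $K(1-\beta/K)^m$. It has Hausdorff dimension zero, and so does the countable union $E$.

Let $\xi\notin E$, and suppose that $I=\{N\ge1\mid h(N)\le\xi\}$ is neither empty nor $[1,\infty)$. Then $u^0\le\xi\kb$. Put $N^*=\inf I$, so that $(N^*,\infty)\subset I$ and $h(N^*)\ne\xi$.

Suppose that $h(N^*)<\xi$. Then $N^*>1$, and for large $m$ the test $u^m\le\theta_m\xi\kb$ of part~(i), with $\beta/\xi$ in place of $\beta$, holds at $N^*$. By left continuity of the $t_j$, it also holds slightly to the left of $N^*$. This contradicts the definition of $N^*$.

Hence $h(N^*)>\xi$ and $I=(N^*,\infty)$. For some $m$ we have $h_m(N^*)>\xi$, while $h_m(N)\le\xi$ for all $N>N^*$. One of $t_1,\dots,t_m$ must jump at $N^*$, so $N^*$ is rational. \hfill$\square$

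\section{Proof of Theorem~\ref{thm:full}}
\label{app:full}

Let $\ell_k$ be the levels~\eqref{eq:level} of $\sigma$. We prove by induction that
\begin{equation}\label{eq:ind}
\|\eta_k\|\le r,\qquad|z_k-x_{\sigma(k)}^*|_{\sigma(k)}\le(1+\alpha)\sqrt{\ell_k}+e.
\end{equation}
This is true for $k=0$. Assume it at $k$, and let $p=\sigma(k)$ and $s=\lambda_p\ell_k$. By the choice of $r$, we have $z_k\in\M_p(\kb_p)$. Also $\|d_k\|\le r$, so~\eqref{eq:decay} and~\eqref{eq:transverse} apply. They give $\|\eta_{k+1}\|\le\gamma r+(1-\gamma)r=r$ and
\begin{align}
|z_{k+1}-x_p^*|_p&\le\sqrt{\lambda_p}\big((1+\alpha)\sqrt{\ell_k}+e\big)+2Lr\notag\\
&\le(1+\alpha)\sqrt s+e.\label{eq:step}
\end{align}
If $\sigma(k+1)=p$, this is~\eqref{eq:ind} at $k+1$.

Otherwise, let $q=\sigma(k+1)$ and $A=(1+\alpha)^2$. Inequality~\eqref{eq:Q1}, applied at $As$ with $\theta=1/A$, yields
\[
\phi_{pq}(As)\le A\ell_{k+1}-(A-1)b.
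\]
We have $0<\ell_{k+1}\le\bar\omega$ and $A-1\ge\alpha(1+\alpha)$. Since $\sqrt{X-Y}\le\sqrt X-Y/(2\sqrt X)$ for $0\le Y\le X$ with $X>0$, it follows that
\[
\sqrt{\phi_{pq}(As)}\le(1+\alpha)\sqrt{\ell_{k+1}}-\frac{\alpha b}{2\sqrt{\bar\omega}}.
\]
The subtracted term equals $e\sqrt{\bar\mu}$. By~\eqref{eq:step} and~\eqref{eq:Q3},
\[
|z_{k+1}-x_q^*|_q\le\sqrt{\phi_{pq}(As)}+e\sqrt{\bar\mu}\le(1+\alpha)\sqrt{\ell_{k+1}}.
\]
This completes the induction. The stated bound follows from~\eqref{eq:step} and $\ell_k\le\omega_p^*$. \hfill$\square$

\end{document}
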